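# On the State Dimension That Replaces Regularization in Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for bilevel reinforcement learning (BRL) bound the gradient of a hyper-objective, and they secure the existence of that gradient through KL regularization or a Polyak–Łojasiewicz (PL) assumption. We ask whether a continuous state space can do this job alone. The answer has a sharp threshold in the state dimension $k$ and the number $d$ of reward parameters. For smooth MDPs with finitely many actions and almost every reward, the unregularized hyper-objective is continuously differentiable everywhere once $k\ge\log_4d+O(\log\log d)$. For $k<\log_4d-2$, there is an instance that no smooth offset of the reward repairs. For $q$ derivatives, the threshold is asymptotic to $q\log d/\log\big((q+1)^{q+1}/q^q\big)$. Above it, for $q\ge2$, a first-order penalty method with a simulator reaches squared stationarity $\epsilon$ from $\epsilon^{-q/(q-1)-o(1)}$ samples, with no regularizer and no PL condition.

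## 1 Introduction

In BRL, an upper level chooses a reward and is judged by the policy that optimizes it. Gaur et al. [1] took the sample complexity theory of this problem to continuous state spaces and obtained the rate $\tilde O(\epsilon^{-3})$. Later work reached $\tilde O(\epsilon^{-2})$ [2, 3]. These results need a smooth hyper-objective. They obtain it from a PL assumption or a fixed regularizer, and they exclude greedy policies.

In a finite MDP some such device is needed, because the optimal policy jumps when two actions exchange rank. In a continuous state space, a small change of reward may only move a decision boundary. The setting of [1], where states are continuous and the KL term is optional, therefore suggests a question:

> *How many state dimensions make the hyper-objective smooth without any regularization?*

**Key challenges and our approach.** Classical differentiability results assume that the gap between two action values has no critical point on the decision boundary [9, 10]. One cannot expect this along a whole reward family. Decision regions appear, merge and vanish as the parameter moves, and more parameters allow more degenerate critical points. The action values also solve a nonsmooth Bellman equation, so they cannot be perturbed freely.

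We allow critical points and bound oscillatory integrals whose phase is the optimal $Q$ function. A moment estimate of exponentially high order makes the bound uniform over exponentially many parameters. A change of measure removes the Bellman feedback. A Fourier expansion of the greedy policy then turns decay into derivatives.

Our contributions are as follows.

- **Smoothness without regularization.** Above a logarithmic state dimension, for almost every reward, the penalized hyper-objective is jointly $C^q$ in the reward parameter, the penalty parameter and the KL coefficient. This includes the case where the last two vanish (Theorem 1). The required dimension does not depend on the number of actions or on the discount.
- **A matching obstruction.** Polynomial rewards show that the leading constant of the threshold is exact for every $q$ (Theorem 3 and Corollary 1).
- **Sample complexity.** Above the threshold, $\epsilon^{-q/(q-1)-o(1)}$ samples suffice (Theorem 2). The exponent improves as the state dimension grows.

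## 2 Related Works

| References | Continuous states | Covers the unregularized optimum | No PL assumption | Sample complexity |
|---|:-:|:-:|:-:|:-:|
| Yang et al. [5] | ✗ | ✗ | ✓ | $\tilde O(\epsilon^{-3.5})$ |
| Gaur et al. [1] | ✓ | ✗ | ✗ | $\tilde O(\epsilon^{-3})$ |
| Zeng et al. [4] | ✗ | ✓ | ✗ | $\tilde O(\epsilon^{-10})$ |
| Saxena et al. [2] | ✓ | ✗ | ✗ | $\tilde O(\epsilon^{-2})$ |
| Gaur et al. [3] | ✓ | ✗ | ✓ | $\tilde O(\epsilon^{-2})$ |
| This work | ✓ | ✓ | ✓ | $\epsilon^{-q/(q-1)-o(1)}$ |

*Table 1. Samples needed for squared stationarity $\epsilon$. The assumptions differ between rows. Ours are smooth densities, finitely many actions, a generic reward, enough state dimensions and a simulator.*

**Bilevel optimization and RL.** Kwon et al. [6] and Chen et al. [7] derive smoothness of the hyper-objective from a PL condition on the penalty family, and [1] adopts that condition. The work [3] shows that PL can fail for smooth policies, and obtains curvature from a sufficiently strong KL term. The work [4] treats unregularized finite MDPs under a regularization-dependent PL assumption. Higher-order differences in the penalty parameter come from [8].

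**Differentiability with discrete choices.** The closest results are [9, 10], which treat one-step problems under a regular-value assumption. Dynamic discrete choice models obtain smoothness from state components that do not affect transitions [11, 12]. The idea that a continuum of agents can smooth aggregate choice is old in economics [13]. We know of no earlier threshold relating the state dimension to the number of parameters.

**Tools.** Oscillatory integrals in generic families are a classical subject [14]. Degeneration to monomials is used in [15] to show that very singular complex ideals have exponentially large colength. Step 2 of Appendix A is a non-endpoint case of Oberlin's affine curvature condition [16], which we prove directly. Moment bounds on Fourier transforms of occupation measures follow [17, 18]. Our change of measure resembles objective perturbation [19].

## 3 Problem Formulation

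**Markov decision process.** The state space is $\mathcal S=[-1,1]^k$, and $ds$ is its uniform probability measure. The action set $\mathcal A$ is finite and $\gamma\in(0,1)$. The initial density is $\nu$ and the transition density is $p(s'|s,a)$. We write $Pf(s,a)=\int p(s'|s,a)f(s')\,ds'$. For $\phi\in\mathbb R^d$, $\beta\ge0$ and a stationary policy $\pi$, let

$$J_\beta(\phi,\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\Big[r_\phi(s_t,a_t)+\xi(s_t,a_t)-\beta\log\frac{\pi(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)}\Big].$$

The *offset* $\xi$ is a fixed part of the reward that does not depend on $\phi$. We use it to express genericity.

**Bilevel reinforcement learning.** The upper objective is $G(\phi,\pi)=\mathbb E^\pi\sum_t\gamma^tc_\phi(s_t,a_t)$. The hyper-objective is

$$\Phi^\beta(\phi)=G(\phi,\pi^*),\qquad \pi^*\in\arg\max_\pi J_\beta(\phi,\pi).$$

The maximum is over all measurable stationary policies. Our main interest is $\Phi^0$.

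**Existing approaches and limitations.** Differentiating a Boltzmann policy produces a factor $1/\beta$ [2, 5], so bounds obtained state by state diverge as $\beta\to0$. At $\beta=0$, any smoothness must come from integration over states.

## 4 Proposed Approach

We use the proxy objective of [1, 6]. Put $\theta=(\phi,\sigma,\beta)$ and

$$W(\theta)=\max_\pi\big[J_\beta(\phi,\pi)-\sigma G(\phi,\pi)\big],\qquad \Phi^\beta_\sigma(\phi)=\frac{W(\phi,0,\beta)-W(\phi,\sigma,\beta)}{\sigma}.\tag{1}$$

Set $\Phi_0^\beta=\Phi^\beta$. Suppose $W$ is differentiable and $\pi$ is any maximizer at $\theta$. Then $W-(J_\beta-\sigma G)(\cdot,\pi)$ is nonnegative and vanishes at $\theta$, so its derivatives in $\phi$ and $\sigma$ vanish there. Hence

$$\Phi^\beta(\phi)=-\partial_\sigma W(\phi,0,\beta),\qquad \nabla_\phi W(\theta)=\mathbb E^{\pi}\sum_t\gamma^t\nabla_\phi(r_\phi-\sigma c_\phi)(s_t,a_t).\tag{2}$$

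In particular, $\Phi^\beta$ then does not depend on the choice of $\pi^*$.

**Algorithm development.** By (2), $\nabla\Phi^\beta$ is a derivative in $\sigma$ of a quantity obtained by policy evaluation. For $q\ge2$, choose $\mu_0,\dots,\mu_{q-1}$ so that $\sum_i\mu_if(i)=f'(0)$ for every polynomial $f$ of degree less than $q$. For $q=2$, line 5 below is the penalty gradient of [1]. Let $\Theta\subset\mathbb R^d$ be compact and convex, with projection $\Pi_\Theta$. Rewards and costs are known, while $\nu$ and $p$ are sampled.

**Algorithm 1: A penalty method with optional regularization**

1. Draw $n$ initial states. For each action, draw $n$ transitions from independent uniform states.
2. Estimate $\nu$ and $p$ by empirical Legendre series of degree $B$ in each variable. Take positive parts and normalize, using the uniform density if a positive part vanishes.
3. Choose $\phi_0\in\Theta$, and repeat lines 4–5 for $t=0,\dots,T-1$.
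4. For $0\le i<q$, solve the Bellman equation of the fitted MDP at $(\phi_t,i\sigma,\beta)$. Let $\hat Z_i$ be the expectation in (2) for the resulting policy, computed in the fitted MDP.
5. Set $\hat g_t=-\sigma^{-1}\sum_i\mu_i\hat Z_i$ and $\phi_{t+1}=\Pi_\Theta(\phi_t-\eta\hat g_t)$.

Line 4 uses no samples. We take it to be exact and do not bound its running time.

## 5 Theoretical Analysis

**Assumption 1.** The functions $\nu$, $p$, $r_\phi$, $c_\phi$ and $\log\pi_{\rm ref}$ are jointly $C^\infty$ in their continuous arguments.

For $\ell\in\mathbb N^k$, let $e_\ell(s)=\prod_i\cos(\ell_i\arccos s_i)$ be the tensor Chebyshev polynomial. Put $|\ell|=\sum_i\ell_i$ and $\lambda_\ell=\prod_i(1+\ell_i)$. Write

$$p(s'|s,a)=\sum_\ell e_\ell(s)\,p_{\ell,a}(s'),\qquad \bar p_\ell=\max_a\|p_{\ell,a}\|_\infty.$$

By Assumption 1, $\bar p_\ell$ decays faster than every power of $|\ell|$.

**Assumption 2.** The offset is $\xi(s,a)=\sum_\ell w_\ell z_{\ell,a}e_\ell(s)$, where the $z_{\ell,a}$ are independent standard logistic variables. The weights satisfy $w_\ell>0$, $\sum\lambda_\ell w_\ell<\infty$ and $\sum\bar p_\ell/w_\ell<\infty$.

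The offset is drawn once. For any $\varepsilon_0>0$, the weights $\varepsilon_0\lambda_\ell^{-3}$ suit every smooth kernel. The weights $\varepsilon_0(\sqrt{\bar p_\ell}+2^{-|\ell|})$ also qualify, and they make $\xi$ almost surely $C^\infty$. Our result applies equally to $r_\phi+b$ for every smooth $b$. It therefore holds for *almost every reward* in the sense of prevalence [20].

**Main result.**

**Theorem 1.** *Suppose Assumptions 1–2 hold, and let $q,m\ge1$ be integers with*

$$k\ge qm+q+1,\qquad \binom{(q+1)m}{m}>4m^2(q+1)^2(d+2).\tag{3}$$

*Then, almost surely:*

1. *$W$ extends to a $C^{q+1}$ function on $\mathbb R^{d+2}$. The map $(\phi,\sigma,\beta)\mapsto\Phi_\sigma^\beta(\phi)$ is $C^q$, including at $\sigma=0$ and $\beta=0$.*
2. *Let $Q_\theta$ be the optimal action value, defined in (8). For $a\ne b$ and uniform $s$, the gap $Q_\theta(s,a)-Q_\theta(s,b)$ has a density that is bounded locally uniformly in $\theta$.*

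One probability-one event covers all parameters at once. For $q\ge2$, the theorem gives

$$\|\nabla^2\Phi^\beta_\sigma(\phi)\|\le L_\Phi,\qquad \|\nabla\Phi^\beta_\sigma(\phi)-\nabla\Phi^0(\phi)\|\le C(\sigma+\beta)$$

for all $\phi\in\Theta$ and $\sigma,\beta\in[0,1]$. These are the two kinds of bound that [1] obtains from its PL assumption.

**Remark (preference losses).** The map $(\phi,\beta)\mapsto\Phi^\beta(\phi)$ is also $C^q$ when $G$ is the expectation of a smooth function of $\phi$ and finitely many independent finite trajectories. This includes Bradley–Terry losses with smooth label probabilities. The proof is in Appendix B.

Let $\mathcal G(\phi)=\eta^{-1}\big(\phi-\Pi_\Theta(\phi-\eta\nabla\Phi^\beta(\phi))\big)$. It equals $\nabla\Phi^\beta(\phi)$ when the projection is inactive.

**Theorem 2.** *Fix an instance for which the conclusions of Theorem 1 hold with $q\ge2$. Let $\iota\in(0,1)$, $B=\lceil n^{\iota/(6k)}\rceil$ and $\eta=1/(2L_\Phi)$. For all $\beta\in[0,1]$ and $\sigma\in(0,1]$, Algorithm 1 satisfies*

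$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(\phi_t)\|^2\le C\Big(\frac1T+\sigma^{2(q-1)}+\frac1{\sigma^2n^{1-\iota}}\Big),$$

*where $C$ depends only on the instance, $\Theta$, $q$ and $\iota$.*

Take $T=\lceil1/\epsilon\rceil$ and $\sigma^2=\epsilon^{1/(q-1)}$. Since $\iota$ is arbitrary, the sample complexity is $\epsilon^{-q/(q-1)-o(1)}$, uniformly in $\beta\in[0,1]$.

### 5.1 Proof sketch of Theorem 1

Set

$$D=d+2,\qquad N=\binom{(q+1)m}{m},\qquad L=2m(q+1)D,\qquad \alpha_0=\Big(1-\frac LN\Big)\Big(q+\frac1m\Big).$$

Condition (3) gives $L/N<1/(2m(q+1))$, so $q+\frac1{2m}<\alpha_0<q+1$. Fix $\alpha\in(q+\frac1{2m},\alpha_0)$. Then $(\alpha-q)L>(q+1)D$, which is equivalent to

$$\rho:=\frac{\alpha L-D}{L+D}>q.\tag{4}$$

**Decay for a random phase.** For $\tau\in\mathbb R^{\mathcal A}$, write $\tau\cdot\xi(s)=\sum_a\tau_a\xi(s,a)$.

**Lemma 1.** *For every measurable $f:\mathcal S\to\mathbb C$ with $|f|\le1$ and every $\tau\ne0$,*

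$$\mathbb E\Big|\int f(s)\,e^{\mathrm i\tau\cdot\xi(s)}ds\Big|^L\le C|\tau|^{-\alpha L},$$

*where $C$ does not depend on $f$ or $\tau$.*

The logarithmic threshold arises because $L$ may be exponential in $k$.

**Uniformity in the parameters.** Lemma 2 transfers this bound from $\xi$ to $Q_\theta$. Lemma 3 takes the supremum over $\theta$, which lowers the exponent from $\alpha$ to $\rho$.

**From decay to derivatives.** The greedy policy is a product of step functions of the gaps. Each derivative of its Fourier series costs one power of the frequency, so (4) permits $q$ derivatives. The envelope formula gives $W$ one more. Full proofs are in the appendices.

## 6 Polynomial Rewards: A Special Case

Take two actions, $\nu=p=1$, a uniform $\pi_{\rm ref}$, and $c(s,a)=(1-\gamma)\mathbf 1\{a=1\}$. Let $r_\phi(s,1)=0$, and let $r_\phi(s,0)$ be the polynomial of degree at most $m$ with coefficient vector $\phi$. Surplus coordinates of $\phi$ are unused.

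**Theorem 3.** *Let $m$ be even, $1\le k<qm$ and $d\ge\binom{k+m}{m}$. For every offset $\xi\in C^m$ and every tie-breaking rule, $\Phi^0\notin C^q(\mathbb R^d)$. Moreover, on some fixed compact set, the supremum of $\|\nabla^q\Phi^\beta\|$ tends to infinity as $\beta\downarrow0$.*

Let $k_q(d)$ be the least dimension from which on every instance satisfying Assumption 1 has $\Phi^0\in C^q(\mathbb R^d)$ for almost every smooth offset.

**Corollary 1.** *With $\kappa_q=(q+1)^{q+1}/q^q$, as $d\to\infty$,*

$$q\log_{\kappa_q}d-2q\ \le\ k_q(d)\ \le\ q\log_{\kappa_q}d+O_q(\log\log d).$$

*Proof.* The standard entropy bounds give

$$\frac{\kappa_q^m}{(q+1)m+1}\le\binom{(q+1)m}{m}\le\kappa_q^m.$$

Thus the second condition in (3) holds for some $m=\log_{\kappa_q}d+O_q(\log\log d)$. For the lower bound, apply Theorem 3 with the largest even $m\le\log_{\kappa_q}d$ and $k=qm-1$. ∎

Hence $k_1(d)\sim\frac12\log_2d$ and $k_2(d)\sim0.726\log_2d$. With $10^9$ reward parameters, Theorems 1 and 3 show that 37 state dimensions suffice for a generic $C^2$ hyper-objective, while 23 do not.

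## 7 Conclusion

A continuous state space can supply the smoothness that BRL analyses usually obtain from regularization. The dimension required is logarithmic in the number of reward parameters, and we determined its leading constant for every order of smoothness. The constants in our derivative and sample bounds depend on the instance, including $k$, $d$ and $\xi$, and may be very large. Quantifying them, closing the $O(\log\log d)$ window and treating continuous actions remain open.

## A Proof of Lemma 1

In Steps 1–3, all scalar variables are independent and uniform on $[-1,1]$.

**Step 1: comparison with monomials.** Order monomials in $x_1,\dots,x_j$ lexicographically, comparing the exponent of $x_j$ first. Let $f_i$ be finitely many polynomials of degree at most $m$, with leading terms exactly $x^{n_i}$. We claim that, for all $\delta_i>0$,

$$\Pr\big(|f_i(x)|\le\delta_i\ \forall i\big)\le m^j\Pr\big(|x^{n_i}|\le\delta_i\ \forall i\big).\tag{5}$$

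The case $j=0$ is trivial. For $j\ge1$, write $x=(x',y)$ and $f_i=A_i(x')y^{o_i}+(\text{lower powers of }y)$. Fix $x'$. The constraints with $o_i=0$ do not involve $y$. For the others, put

$$R=\min_{i:\,o_i\ge1}\big(\delta_i/|A_i(x')|\big)^{1/o_i}\in(0,\infty].$$

If $R<\infty$, factor over $\mathbb C$ a polynomial $f_i(x',\cdot)$ that attains the minimum. Its constraint forces $y$ to lie within $R$ of one of at most $m$ roots. So the constraints with $o_i\ge1$ hold with probability at most $m\min(1,R)$.

The corresponding constraints $|A_i(x')y^{o_i}|\le\delta_i$ hold with probability exactly $\min(1,R)$. We may therefore replace every $f_i$ by $A_iy^{o_i}$ at the cost of one factor $m$. Now fix $y\ne0$ and apply the induction hypothesis to the $A_i$, with thresholds $\delta_i/|y|^{o_i}$. This proves (5).

**Step 2: distance from a subspace.** Let $j=qm$ and $v(x)=(x^n)_{|n|\le m}\in\mathbb R^N$. We claim that

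$$\sup_{\dim U\le L}\mathbb E\,\operatorname{dist}(v(x),U)^{-\alpha}<\infty,\tag{6}$$

where $U$ ranges over linear subspaces of $\mathbb R^N$.

Identify a polynomial with its coefficient vector, so that $f(x)=\langle f,v(x)\rangle$. For $0<\delta\le1$, consider the quadratic form $H(f)=|f|^2+\delta^{-2}|\Pi_Uf|^2$. Orthogonalize the monomials for $H$ in increasing lexicographic order, without normalizing. This gives polynomials $f_n$ with leading terms $x^n$, and

$$\prod_nH(f_n)=\det H\le(2\delta^{-2})^L.$$

If $\operatorname{dist}(v(x),U)\le\delta$, then $|v(x)|\le\sqrt N$ gives

$$|f_n(x)|\le\delta|f_n|+\sqrt N\,|\Pi_Uf_n|\le\delta\sqrt{(N+1)H(f_n)}=:\delta_n.$$

Thus $\prod_n\delta_n\le C\delta^{N-L}$, with $C$ independent of $U$.

The $j+1$ numbers $n_1,\dots,n_j,m-|n|$ play symmetric roles and sum to $m$. Hence $\prod_nx^n=(x_1\cdots x_j)^{Nm/(j+1)}$. Applying (5) and multiplying the monomial constraints, we obtain

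$$\Pr\big(\operatorname{dist}(v(x),U)\le\delta\big)\le m^j\Pr\big(|x_1\cdots x_j|\le C\delta^{\alpha_0}\big).$$

For every $\kappa\in(0,1)$ we have $\mathbb E|x_1\cdots x_j|^{-\kappa}<\infty$. By Markov's inequality, the right side is at most $C_\kappa\delta^{\kappa\alpha_0}$. Choosing $\kappa\alpha_0>\alpha$ proves (6).

**Step 3: signed sums.** Take $L$ independent states $s_i$. Let $x_i$ be the first $qm$ coordinates of $s_i$, and let $y_{i,1},\dots,y_{i,q+1}$ be the next $q+1$. For fixed signs $\varepsilon_i$, put

$$Y_u=\sum_{i=1}^L\varepsilon_iy_{i,u}\,v(x_i),\qquad Y=\max_{u\le q+1}|Y_u|.$$

Let $h_i$ be the distance of $v(x_i)$ from the span of its predecessors. It is almost surely positive by (6).

Condition on all the $x_i$. The component of $Y_u$ along the $i$th Gram–Schmidt direction is $\varepsilon_ih_iy_{i,u}$ plus a function of $y_{i+1,u},\dots,y_{L,u}$. Integrating out $y_{1,u},y_{2,u},\dots$ in turn gives

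$$\Pr\big(|Y_u|\le\delta\mid x_1,\dots,x_L\big)\le\prod_i\min(1,\delta/h_i).$$

The $Y_u$ are conditionally independent, and $\alpha<q+1$. So, for all $\delta>0$,

$$\Pr(Y\le\delta)\le\mathbb E\prod_i\min(1,\delta/h_i)^{q+1}\le\delta^{\alpha L}\,\mathbb E\prod_ih_i^{-\alpha}\le C\delta^{\alpha L}.\tag{7}$$

The last step applies (6) to $x_L,x_{L-1},\dots,x_1$ in turn.

**Step 4: the moment.** The logistic characteristic function is $\psi(y)=\pi y/\sinh(\pi y)$, and $0<\psi(y)\le\min(1,Ce^{-|y|})$. Since $L$ is even, we may expand the $L$th power using $L/2$ signs of each kind. The moment is then at most

$$\int_{\mathcal S^L}\prod_{\ell,a}\psi\Big(w_\ell\tau_a\sum_i\varepsilon_ie_\ell(s_i)\Big)\,ds_1\cdots ds_L.$$

Keep only the factors with $|\ell|\le m+1$, for one action that maximizes $|\tau_a|$. These $e_\ell$ span the polynomials of degree at most $m+1$. Each coordinate of $Y_u$ has the form $\sum_i\varepsilon_if(s_i)$ for such a polynomial $f$. Therefore

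$$\sum_{|\ell|\le m+1}w_\ell\Big|\sum_i\varepsilon_ie_\ell(s_i)\Big|\ge cY.$$

The moment is thus at most $C\,\mathbb Ee^{-c|\tau|Y}$, which is at most $C|\tau|^{-\alpha L}$ by (7). ∎

## B Proof of Theorem 1

**Bellman equation.** Let $(g_a)$ be independent standard Gumbel variables, centered to have mean zero. For every real $\beta$, define $M_\beta(x)=\mathbb E\max_a(x_a+\beta g_a)$. This equals $\max_ax_a$ at $\beta=0$, and $\beta\log\sum_ae^{x_a/\beta}$ for $\beta>0$ [11]. It is 1-Lipschitz in $x$ for the sup norm, and Lipschitz in $\beta$.

With $R_\theta=r_\phi-\sigma c_\phi+\beta\log\pi_{\rm ref}$, let $Q_\theta$ be the unique bounded solution of

$$Q_\theta=R_\theta+\xi+\gamma PV_\theta,\qquad V_\theta(s)=M_\beta\big(Q_\theta(s,\cdot)\big).\tag{8}$$

Let $a^*$ maximize $Q_\theta(s,a)+\beta g_a$, with ties broken in a fixed order. Put $\pi_\theta(a|s)=\Pr(a^*=a)$ and $\bar g_\theta(s)=\mathbb Eg_{a^*}$. For $\beta\ge0$, dynamic programming shows that $\pi_\theta$ is optimal in (1) and that $W(\theta)=\int\nu V_\theta$. We use this formula to extend $W$ to $\beta<0$.

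Fix an integer $K\ge1$, and put $\mathcal B=[-K,K]^D$ and $\Omega_K=\{\|\xi\|_\infty\le K\}$. It suffices to prove the theorem on the interior of $\mathcal B$, almost surely on $\Omega_K$. On $\Omega_K$, contraction gives deterministic constants $C,\Gamma>0$ with

$$\|Q_\theta-Q_{\theta'}\|_\infty\le C|\theta-\theta'|,\qquad 2\|Q_\theta\|_\infty\le\Gamma\qquad(\theta,\theta'\in\mathcal B).\tag{9}$$

**Function spaces.** Let $\mathcal X$ be the space of series $f=\sum f_\ell e_\ell$ with $\|f\|=\sum\lambda_\ell|f_\ell|<\infty$. The product formula for cosines makes $\mathcal X$ a Banach algebra. It contains every smooth function, and $\|f\|_\infty\le\|f\|$.

An integrable function $h$ defines an element of the dual $\mathcal X^*$, with

$$\|h\|_*=\sup_\ell\lambda_\ell^{-1}\Big|\int he_\ell\Big|\le\|h\|_{L^1},\qquad \|fh\|_*\le\|f\|\,\|h\|_*.$$

By Assumption 1, $P:\mathcal X^*\to\mathcal X^{\mathcal A}$ is bounded and $\theta\mapsto R_\theta\in\mathcal X^{\mathcal A}$ is smooth. By Assumption 2, $\xi\in\mathcal X^{\mathcal A}$ almost surely. So (8) and (9) show that $\theta\mapsto Q_\theta\in\mathcal X^{\mathcal A}$ is continuous.

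**Step 1: summability and the gap density.** Let $\omega=\pi/(2\Gamma)$ and $\langle t\rangle=1+|t|$. For $a\in\mathcal A$ and $t\in\mathbb Z^{\mathcal A\setminus\{a\}}$, define

$$E_{a,t}(\theta)=\exp\Big(\mathrm i\omega\sum_{b\ne a}t_b\big[Q_\theta(\cdot,a)-Q_\theta(\cdot,b)\big]\Big).$$

By (4),

$$\sum_t\frac{\langle t\rangle^{q-\rho}}{\prod_b\langle t_b\rangle}\le\prod_b\sum_{t_b\in\mathbb Z}\langle t_b\rangle^{-1-(\rho-q)/|\mathcal A|}<\infty.$$

Taking expectations and using Lemma 3, we conclude that almost surely on $\Omega_K$,

$$\sum_{a,t}\frac{\langle t\rangle^q}{\prod_b\langle t_b\rangle}\,\sup_{\theta\in\mathcal B}\|E_{a,t}(\theta)\|_*<\infty.\tag{10}$$

Fix such an offset. The rest of the proof is deterministic.

Restrict (10) to vectors $t$ with one nonzero entry. Since $q\ge1$, the law of each gap, viewed modulo $4\Gamma$, has absolutely summable Fourier coefficients, uniformly in $\theta$. The gap lies in $[-\Gamma,\Gamma]$, so it has a uniformly bounded density. This proves part 2. In particular, for every $\theta$ and $g$, the maximizer $a^*$ is unique for almost every $s$.

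**Step 2: Fourier expansion of the policy.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\Gamma,\Gamma]$ and is supported in $(-2\Gamma,2\Gamma)$. With period $4\Gamma$, the function $x\mapsto\chi(x)\mathbf 1\{x>y\}$ has Fourier coefficients

$$F_n(y)=\frac1{4\Gamma}\int_y^\infty\chi(x)e^{-\mathrm i\omega nx}dx.$$

They satisfy $|F_n^{(j)}(y)|\le C_j\langle n\rangle^{j-1}$ for all $j\ge0$. For $j=0$ this is integration by parts, and for $j\ge1$ it is direct differentiation.

Action $a$ is the unique maximizer exactly when $Q_\theta(s,a)-Q_\theta(s,b)>\beta(g_b-g_a)$ for all $b\ne a$. Define

$$A_{a,t}(\beta)=\mathbb E\prod_{b\ne a}F_{t_b}\big(\beta(g_b-g_a)\big),$$

and define $\tilde A_{a,t}$ in the same way with an extra factor $g_a$. Gumbel variables have all moments, so

$$|A_{a,t}^{(j)}|+|\tilde A_{a,t}^{(j)}|\le C_j\,\frac{\langle t\rangle^j}{\prod_b\langle t_b\rangle}.\tag{11}$$

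We claim that, in $\mathcal X^*$,

$$\pi_\theta(a|\cdot)=\sum_tA_{a,t}(\beta)E_{a,t}(\theta),\qquad \bar g_\theta=\sum_{a,t}\tilde A_{a,t}(\beta)E_{a,t}(\theta).\tag{12}$$

Both series converge absolutely by (10) and (11), so their Fejér means converge to the same sums. Before averaging over $g$, the product Fejér means lie in $[0,1]$ and converge to $\mathbf 1\{a^*=a\}$ wherever there is no tie. Ties are null by Step 1. Dominated convergence against each $e_\ell$ now gives (12).

**Step 3: envelope formula.** Let $\theta'\to\theta$, and write $\Delta$ for increments. With $a^*$ the maximizer at $\theta$,

$$\Delta V-\sum_a\pi_\theta(a|\cdot)\Delta Q(\cdot,a)-\bar g_\theta\Delta\beta=\mathbb E\Big[\max_a\big(Q_{\theta'}(\cdot,a)+\beta'g_a\big)-Q_{\theta'}(\cdot,a^*)-\beta'g_{a^*}\Big].$$

By (9), the bracket lies between $0$ and $C(1+|g|)|\Delta\theta|$. For almost every $(s,g)$ it vanishes once $\Delta\theta$ is small, because $a^*$ is unique. So the right side is $o(|\Delta\theta|)$ in $L^1$.

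Put $P_\theta f=P\sum_a\pi_\theta(a|\cdot)f(\cdot,a)$. The operator $I-\gamma P_\theta$ is invertible on $\mathcal X^{\mathcal A}$. Indeed, $u=f+\gamma P_\theta u$ has a unique bounded solution, and it satisfies $\|u\|\le\|f\|+C\|f\|_\infty/(1-\gamma)$.

Taking increments in (8) now shows that $Q_\theta$ and $W$ are Fréchet differentiable. For each coordinate derivative $\partial$ in $\theta$,

$$\partial Q_\theta=(I-\gamma P_\theta)^{-1}\big(\partial R_\theta+\gamma(\partial\beta)P\bar g_\theta\big),\tag{13}$$

$$\partial W=\int\nu\Big[\sum_a\pi_\theta(a|\cdot)\,\partial Q_\theta(\cdot,a)+(\partial\beta)\bar g_\theta\Big].\tag{14}$$

**Step 4: induction.** Suppose $\theta\mapsto Q_\theta\in\mathcal X^{\mathcal A}$ is $C^j$ for some $0\le j\le q$. This holds for $j=0$.

A derivative of $E_{a,t}$ of order $i\le j$ equals $E_{a,t}$ times an element of $\mathcal X$ whose norm is locally at most $C\langle t\rangle^i$. By (10) and (11), the series (12) therefore converge locally uniformly in $\mathcal X^*$ after up to $j$ termwise differentiations. So $\pi_\theta$ and $\bar g_\theta$ are $C^j$ into $\mathcal X^*$.

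The operator $P_\theta$ depends linearly and boundedly on $\pi_\theta$, and operator inversion is smooth. By (13), $Q_\theta$ is $C^{j+1}$.

Thus $\pi_\theta$, $\bar g_\theta$ and $\partial Q_\theta$ are all $C^q$, and (14) gives $W\in C^{q+1}$. Finally, (1) and (2) give

$$\Phi_\sigma^\beta(\phi)=-\int_0^1\partial_\sigma W(\phi,x\sigma,\beta)\,dx,$$

which proves part 1. ∎

**Preference losses.** The objective in the Remark is a finite sum of integrals of a smooth kernel against $\prod_i\pi(a_i|s_i)$, in distinct variables $s_i$. Expanding the kernel in products of the $e_\ell$ shows that each integral is a bounded multilinear form on $\mathcal X^*$, depending smoothly on $\phi$. Composing with the $C^q$ map $(\phi,\beta)\mapsto\pi_{(\phi,0,\beta)}$ from Step 4 proves the Remark.

## C Supplementary Lemmas for Theorem 1

We use the notation introduced before Step 1 of Appendix B.

**Lemma 2.** *There is a constant $C$ such that, for every $\theta\in\mathcal B$ and every bounded continuous $F\ge0$ on $C(\mathcal S\times\mathcal A)$,*

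$$\mathbb E\big[\mathbf 1_{\Omega_K}F(Q_\theta-R_\theta)\big]\le C\,\mathbb EF(\xi).$$

*Proof.* Let $P^{(n)}$ keep the terms with $|\ell|\le n$ in the expansion of $p$. Then $P^{(n)}\to P$ in the operator norm on bounded functions. For large $n$ we have $\gamma\|P^{(n)}\|\le(1+\gamma)/2$, so the equation

$$\zeta_n=\xi+\gamma P^{(n)}M_\beta(R_\theta+\zeta_n)$$

has a unique solution, and $\zeta_n\to Q_\theta-R_\theta$ uniformly. On $\Omega_K$ we have $\|M_\beta(R_\theta+\zeta_n)\|_\infty\le K'$, with $K'$ independent of $n$ and $\theta$.

Condition on the $z_{\ell,a}$ with $|\ell|>n$. Let $z$ be the vector of remaining coefficients, and let $\xi[y]$ be the offset with $z$ replaced by $y$. Then $\zeta_n=\xi[y]$, where $y$ is the unique solution of

$$z=\Psi(y):=y-u(y),\qquad u_{\ell,a}(y)=\frac{\gamma}{w_\ell}\int p_{\ell,a}\,M_\beta\big(R_\theta+\xi[y]\big).$$

Thus $\Psi$ is a Lipschitz bijection.

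Put $\Lambda=|\mathcal A|\sum\bar p_\ell/w_\ell$ and $S=|\mathcal A|\sum w_\ell$. Almost everywhere, row $(\ell,a)$ of the Jacobian $\nabla u$ has $\ell_1$ norm at most $S\bar p_\ell/w_\ell$. Hadamard's inequality gives $|\det\nabla\Psi|\le e^{\Lambda S}$.

Let $\varphi$ be the product logistic density. Its logarithm is 1-Lipschitz for the $\ell_1$ norm. If $\|\xi[\Psi(y)]\|_\infty\le K$, then $\|u(y)\|_1\le\Lambda K'$, so $\varphi(\Psi(y))\le e^{\Lambda K'}\varphi(y)$.

By the area formula for Lipschitz maps, the conditional expectation of $\mathbf 1_{\Omega_K}F(\zeta_n)$ is

$$\int\mathbf 1\{\|\xi[\Psi(y)]\|_\infty\le K\}\,F(\xi[y])\,\varphi(\Psi(y))\,|\det\nabla\Psi(y)|\,dy\le e^{\Lambda(K'+S)}\int F(\xi[y])\,\varphi(y)\,dy.$$

Average over the conditioned coefficients and let $n\to\infty$. ∎

**Lemma 3.** *For all $\tau\in\mathbb R^{\mathcal A}$,*

$$\mathbb E\Big[\mathbf 1_{\Omega_K}\sup_{\theta\in\mathcal B}\|e^{\mathrm i\tau\cdot Q_\theta}\|_*\Big]\le C(1+|\tau|)^{-\rho}.$$

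*Proof.* Let $X(\theta)=\|e^{\mathrm i\tau\cdot Q_\theta}\|_*$. Since $X\le1$, we may assume $|\tau|\ge1$.

Apply Lemma 2 to $F(\zeta)=\|e^{\mathrm i\tau\cdot(R_\theta+\zeta)}\|_*^L$. Then apply Lemma 1 with $f=e_\ell e^{\mathrm i\tau\cdot R_\theta}$. Uniformly in $\theta\in\mathcal B$,

$$\mathbb E\big[\mathbf 1_{\Omega_K}X(\theta)^L\big]\le C\sum_\ell\lambda_\ell^{-L}|\tau|^{-\alpha L}\le C|\tau|^{-\alpha L}.$$

By (9), $X$ is $C|\tau|$-Lipschitz. If $\bar X$ is its maximum, then $X\ge\bar X/2$ on a subset of $\mathcal B$ of volume at least $c(\bar X/|\tau|)^D$. Hence

$$\bar X^{L+D}\le C|\tau|^D\int_{\mathcal B}X(\theta)^L\,d\theta.$$

Take expectations on $\Omega_K$, and apply Jensen's inequality and (4). ∎

## D Proof of Theorem 2

**Model error.** For each action, the sampled pair $(s,s')$ has density $p$ on $\mathcal S^2$. There are $(B+1)^{2k}$ retained orthonormal Legendre products, each bounded by $(2B+1)^k$. Each empirical coefficient has variance at most $\|p\|_\infty/n$. The stochastic error in sup norm therefore has root mean square at most $CB^{3k}n^{-1/2}$.

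Since $p$ is smooth, the truncation error is $O(B^{-M})$ for every $M$. The same estimates hold for $\nu$. After taking positive parts and normalizing, the $L^1$ error is at most twice the original sup-norm error. Thus

$$\delta:=\|\hat\nu-\nu\|_{L^1}+\sup_{s,a}\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_{L^1}\quad\text{satisfies}\quad\mathbb E\delta^2\le Cn^{-1+\iota}.$$

**Gradient error.** The following bounds are uniform over $\theta\in\Theta\times[0,q]\times[0,1]$, so they apply to the data-dependent iterates.

Contraction gives $\|\hat Q_\theta-Q_\theta\|_\infty\le C\delta$. Couple the fitted and true policies through the same Gumbel variables. Their actions can differ only if some true gap is within $2C\delta$ of $\beta(g_b-g_a)$. Part 2 of Theorem 1 therefore gives

$$\int\sum_a|\hat\pi_\theta(a|s)-\pi_\theta(a|s)|\,ds\le C\delta.$$

Couple the fitted process under $\hat\pi_\theta$ with the true process under $\pi_\theta$. At every time, the true state has density at most $\max(\|\nu\|_\infty,\|p\|_\infty)$. So the two processes separate by time $t$ with probability at most $C(t+1)\delta$. Summing against $\gamma^t$ and using (2),

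$$\|\hat Z_i-\nabla_\phi W(\phi_t,i\sigma,\beta)\|\le C\delta.$$

Since $\nabla_\phi W$ is $C^q$, Taylor's theorem and the choice of the $\mu_i$ give

$$\mathcal E_t:=\|\hat g_t-\nabla\Phi^\beta(\phi_t)\|\le C(\sigma^{q-1}+\delta/\sigma).$$

**Descent.** Let $\hat{\mathcal G}_t=(\phi_t-\phi_{t+1})/\eta$. The projection inequality gives $\langle\hat g_t,\hat{\mathcal G}_t\rangle\ge\|\hat{\mathcal G}_t\|^2$. Smoothness, Young's inequality and $\eta L_\Phi=1/2$ then give

$$\Phi^\beta(\phi_{t+1})\le\Phi^\beta(\phi_t)-\frac\eta4\|\hat{\mathcal G}_t\|^2+\frac\eta2\mathcal E_t^2.$$

Projection is nonexpansive, so $\|\mathcal G(\phi_t)-\hat{\mathcal G}_t\|\le\mathcal E_t$. Also, $\Phi^\beta$ is bounded on $\Theta$, uniformly in $\beta$. Summing over $t$ and taking expectations proves the theorem. ∎

## E Proof of Theorem 3

Let $b=\xi(\cdot,0)-\xi(\cdot,1)$, and let $b_0$ be its Taylor polynomial of degree $m-1$ at the origin. Choose $C_0$ such that $|b-b_0|\le C_0|s|^m$ on $\mathcal S$. Since $m$ is even, there is an affine line $u\mapsto\phi(u)$ with

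$$r_{\phi(u)}(s,0)=-b_0(s)+(C_0+1)|s|^m-u.$$

Transitions do not depend on the action. The advantage of action 0 over action 1 is therefore $\Delta(s)-u$, where $\Delta=b-b_0+(C_0+1)|s|^m$ satisfies

$$|s|^m\le\Delta(s)\le(2C_0+1)|s|^m.$$

Put $F_\beta(u)=\Phi^\beta(\phi(u))$. Under any tie-breaking rule, $F_0(u)=0$ for $u\le0$. For small $u>0$,

$$F_0(u)\ge\Pr\big(\Delta(s)<u\big)\ge cu^{k/m}.$$

A $C^q$ function that vanishes for $u\le0$ is $O(u^q)$. Since $k/m<q$, it follows that $F_0\notin C^q$.

For $\beta>0$, we have $F_\beta(u)=\int\big(1+e^{(\Delta(s)-u)/\beta}\big)^{-1}ds$. As $\beta\downarrow0$, this tends to zero for $u\le0$. At a small $u=h>0$, its lower limit is at least $ch^{k/m}$.

Take the $q$th finite difference on the nodes $h,0,-h,\dots,-(q-1)h$, with $h\le1/q$. This gives

$$\liminf_{\beta\downarrow0}\ \sup_{|u|\le1}|F_\beta^{(q)}(u)|\ge c\,h^{k/m-q}.$$

Letting $h\downarrow0$ completes the proof. ∎
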